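# When Does the Transport Neural Tangent Kernel Overstate Uncertainty?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning of generative models needs an affordable estimate of how uncertain a predicted distribution is. The transport Neural Tangent Kernel (tNTK) bounds the posterior Fréchet variance from above, but it also counts parameter changes that only rearrange samples. We ask which predicted distributions force the last-layer tNTK to be a lower bound as well, whatever features the network has learned. We answer this in the limit of small posterior variance. For a smooth density $e^{-\Phi}$ on $\mathbb R^d$, the worst overestimation factor is at least $d$. It equals $d$ if and only if every sum of $d-1$ eigenvalues of $\nabla^2\Phi$ is nonnegative. In the plane this condition is log-concavity, and in high dimension it admits mixtures with many separated modes. For concentrated densities, the factor grows exponentially, at a rate equal to the depth of the deepest void that the density encloses. Finally, we determine the exact worst factor over all densities when the features have a prescribed roughness $R$. It tends to $1+R$ as $d\to\infty$, and it is finite precisely when $R<d$.

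## 1 Introduction

Experiments such as single-cell perturbation screens return a whole distribution for each condition, and only a few conditions can be measured. Kernel methods for active learning choose conditions by the sensitivity of a network to its parameters [2, 3]. Ryu, Cho and Lopez [1] extended this approach to generative models with the tNTK. They proved that, to leading order, it bounds the posterior Fréchet variance of the predicted distribution from above.

An upper bound does not ensure that a high score reflects real uncertainty. A change of parameters can move every sample and leave their law unchanged. The kernel counts this motion, but the Wasserstein distance does not. The gap is known to be the divergence-free part of the induced velocity field [1, Appendix B]. Conditions under which it vanishes appear in [5, Appendix G], in a comparison with the Wasserstein information matrix [4]. As for its size, [1] proves tightness for monotone maps in dimension one, measures a factor of at most $1.7$ for a Gaussian model with $d\le50$, and leaves higher dimensions open. We know of no earlier bound on this factor for general features when $d\ge2$.

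No such bound exists for arbitrary parameterizations: a parameter that rotates an isotropic Gaussian has positive sensitivity and no effect. However, the *last-layer* kernel of [1] has more structure. Each feature pushes the samples independently along all $d$ coordinate axes, and it is hard for all $d$ motions to be nearly invisible at once. This suggests our question:

> For which predicted distributions does a large last-layer tNTK guarantee a large Fréchet variance, for every choice of features?

After some background (Section 2), we reduce the question to a weighted inequality for the divergence (Section 3). We then characterize the distributions with the best possible guarantee, show that enclosed voids govern its failure, and prove a sharp bound for regular features that stays bounded as $d$ grows (Section 4). Section 5 works out examples. The proofs are in the appendix.

## 2 Background

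### 2.1 The Last-Layer tNTK

Let $d\ge2$. We fix a condition and omit it from the notation. A *model* consists of a base probability measure $\nu$, nonzero features $h\in L^2(\nu;\mathbb R^m)$, and fitted weights $\hat W\in\mathbb R^{m\times d}$. Weights $W$ define the map $T_W=W^\top h$ and the distribution $\mu_W=(T_W)_\#\nu$. The *prediction* is $\mu=\mu_{\hat W}\in\mathcal P_2(\mathbb R^d)$.

We assume that $T=T_{\hat W}$ is injective, which is weaker than the diffeomorphism assumption in [1, Appendix B]. The features are then functions of the output: $h=f\circ T$ with $f=(f_1,\dots,f_m)\in L^2(\mu;\mathbb R^m)$.

The posterior is $W=\hat W+\sigma\Xi$, where $\Xi$ has independent standard Gaussian entries. The Fréchet variance and the diagonal of the last-layer tNTK are

$$
V_F(\sigma)=\inf_{\alpha\in\mathcal P_2(\mathbb R^d)}\mathbb E\,W_2^2(\mu_W,\alpha),\qquad k=d\int|h|^2\,d\nu .
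$$

Coupling through $\nu$ gives $V_F(\sigma)\le\sigma^2k$, which is the bound of [1, Theorem 1] in this setting. A posterior $\hat W+\sigma S^{1/2}\Xi$ with $S\succ0$ reduces to the case above on replacing $h$ by $S^{1/2}h$.

We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean or Frobenius norm. Jacobians are $(Du)_{ij}=\partial_ju_i$, and the divergence of a matrix field is taken row by row.

### 2.2 Weighted Divergence Inequalities

**Partial convexity.** For a smooth function $\Phi$, set

$$
A_\Phi=(\Delta\Phi)\,I-\nabla^2\Phi .
$$

The eigenvalues of $A_\Phi$ are the sums of $d-1$ eigenvalues of $\nabla^2\Phi$. We call $\Phi$ *$(d-1)$-convex* if $A_\Phi\succeq0$ everywhere. This is the $(d-1)$-plurisubharmonicity of Harvey and Lawson [7].

The matrix $A_\Phi$ is the curvature term in the Kohn–Morrey–Hörmander identity for $(d-1)$-forms, from which Ji, Liu and Yu [8] derive weighted $L^2$ existence theorems. Csató, Dacorogna and Sil [9] prove an unweighted relative of our Theorem 1: the Gaffney constant of a smooth domain equals one exactly when its boundary is suitably partially convex. Weighted Korn inequalities use a similar identity for $1$-forms [10].

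**Stokes flow and metastability.** The quadratic form in Section 3 is a Schur complement for a Stokes problem whose viscosity is the density of $\mu$. Viscosity-dependent estimates for such forms are used in preconditioning [11, 12]. Exponential rates given by barrier heights are classical for spectral gaps [13]. They extend to Witten Laplacians on forms through persistent homology [14].

## 3 Leading-Order Fréchet Variance

### 3.1 Reduction to a scalar quadratic form

Let $\Pi$ be the orthogonal projection of $L^2(\mu;\mathbb R^d)$ onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$. For a scalar feature $g\in L^2(\mu)$, define

$$
Q_\mu(g)=\sum_{j=1}^d\|\Pi(ge_j)\|^2
=\sup_{u\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\int\big(2g\operatorname{div}u-|Du|^2\big)\,d\mu. \tag{1}
$$

The second expression is the variational formula for each projection, with potentials $u_1,\dots,u_d$. Thus $Q_\mu$ is a continuous quadratic form, and $0\le Q_\mu(g)\le d\|g\|^2$.

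We study the *overestimation factor* of a model, and its worst value for a given prediction:

$$
\Gamma=\lim_{\sigma\to0}\frac{\sigma^2k}{V_F(\sigma)}\in[1,\infty],\qquad
\Lambda(\mu)=\sup\{\Gamma:\text{models with prediction }\mu\}.
$$

**Proposition 1** (Exact leading order). *For every model, $V_F(\sigma)/\sigma^2\to\sum_iQ_\mu(f_i)$ as $\sigma\to0$. Consequently,*

$$
\Gamma=\frac{d\sum_i\|f_i\|^2}{\sum_iQ_\mu(f_i)},\qquad
\Lambda(\mu)=\sup_{g\in L^2(\mu)\setminus\{0\}}\frac{d\,\|g\|^2}{Q_\mu(g)}. \tag{2}
$$

The proof is in Appendix A.1. The projection $\Pi$ is expected from the Riemannian calculus on Wasserstein space [4, 6]. The proof also handles the infimum over $\alpha$, and it needs no regularity of $\mu$.

### 3.2 Gaussian example

Let $\mu=\mathcal N(0,I)$, let $\partial_j^*=z_j-\partial_j$, and let $N=\sum_j\partial_j^*\partial_j$. Then $\Pi(ge_j)=\nabla N^{-1}\partial_j^*g$. If $g$ has Hermite degree $n$, then $\partial_j^*g$ has degree $n+1$ and $\sum_j\|\partial_j^*g\|^2=(n+d)\|g\|^2$. This standard calculus (see [15] for a recent use on divergence-free fields) gives

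$$
Q_\mu(g)=\sum_{n\ge0}\frac{n+d}{n+1}\,\|g^{[n]}\|^2, \tag{3}
$$

where $g^{[n]}$ is the component of degree $n$.

Two things are visible in (3). First, $Q_\mu(g)\ge\|g\|^2$, so no choice of features loses more than a factor $d$. Second, features of low degree lose much less. The affine features $(1,z)$ have $\Gamma=2(d+1)/(d+3)<2$. The next section determines how far each observation extends.

## 4 Lower Bounds from the Transport Kernel

### 4.1 Distributions with the best guarantee

**Theorem 1** (Characterization). *Let $\mu\in\mathcal P_2(\mathbb R^d)$ have density $\rho$.*

1. *If $\rho$ is continuous and positive on some ball, then $\Lambda(\mu)\ge d$.*
2. *If $\rho=e^{-\Phi}$ with $\Phi\in C^\infty(\mathbb R^d)$, then $\Lambda(\mu)=d$ if and only if $\Phi$ is $(d-1)$-convex.*
3. *If $\rho$ is log-concave, smooth or not, then $\Lambda(\mu)=d$.*

The proof is in Appendix A.3. For a $(d-1)$-convex potential, every model therefore satisfies

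$$
\frac{\sigma^2k}{d}-o(\sigma^2)\ \le\ V_F(\sigma)\ \le\ \sigma^2k .
$$

If the condition fails at even one point, some model violates the lower bound. For $d=2$, the condition is exactly log-concavity.

Given Proposition 1, sufficiency in part 2 rests on the known identity for $(d-1)$-forms [8, Proposition 3.1]. Necessity requires an upper bound over *all* fields $u$ in (1). We obtain it from an explicit divergence-free matrix field (Appendix A.2).

### 4.2 Voids determine the exponential rate

Outside this class, the factor can be exponentially large. For a continuous function $U$ on $\mathbb R^d$, define

$$
U^\flat(z)=\sup_\gamma\,\inf_{t\ge0}U(\gamma(t)),\qquad H(U)=\sup_z\big(U(z)-U^\flat(z)\big),
$$

where $\gamma$ ranges over continuous paths from $z$ to infinity. We call $H(U)$ the *void depth*. It is positive when some point is enclosed by a wall on which $e^{-U}$ is higher than at the point.

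**Theorem 2** (Exponential rate). *For $\beta\ge1$, let $\mu_\beta=e^{-\Phi_\beta}dz$ be probability measures with $\Phi_\beta$ smooth. Assume that, for constants $c,\kappa,t_0>0$:*

- *(a) $\Phi_\beta/\beta\to U$ locally uniformly as $\beta\to\infty$;*
- *(b) $\nabla^2\Phi_\beta\succeq-\kappa\beta^\kappa I$ everywhere;*
- *(c) $z\cdot\nabla\Phi_\beta(z)\ge c\beta|z|$ for $|z|\ge t_0$.*

*Then*

$$
\lim_{\beta\to\infty}\frac1\beta\log\Lambda(\mu_\beta)=H(U).
$$

The proof is in Appendix A.4. Its upper bound uses a path argument in the manner of [13], applied to the reciprocal density. Barriers between modes, which make Poincaré constants exponentially large, do not affect the rate unless the modes enclose a void.

### 4.3 A sharp bound for regular features

We now allow any density and restrict the features. Suppose that $\mu$ has a density and that $f$ is locally Lipschitz. The *roughness* of the model about a point $z_0$ is

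$$
\frac{\int|z-z_0|^2\,|Df(z)|^2\,d\mu(z)}{d\int|f|^2\,d\mu}.
$$

It can be estimated from samples and Jacobians, with no optimal transport computation.

**Theorem 3** (Exact worst case at given roughness). *Let $1/d\le R<d$. Over all such models with roughness at most $R$ about some point,*

$$
\sup\Gamma=1+\frac{(d-1)R}{(\sqrt d-\sqrt R)^2}. \tag{4}
$$

*For $R\ge d$, the supremum is infinite.*

The proof is in Appendix A.5. For fixed $R$, the right side of (4) tends to $1+R$ as $d\to\infty$. High output dimension alone therefore does not make the kernel loose, whatever the shape of the prediction.

### 4.4 Consequence for experimental design

Suppose that each of finitely many candidate designs yields a posterior $\hat W+\sigma S^{1/2}\Xi$, with its own $S$. Score each design by summing $d\int h^\top Sh\,d\nu$ over a finite pool of conditions. If $\Gamma\le\bar\Gamma$ for every design and condition, then the design with the lowest score has total leading-order Fréchet variance at most $\bar\Gamma$ times the optimum.

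Since $S$ only changes the features, one can take $\bar\Gamma=d$ for all designs at once whenever every prediction has a $(d-1)$-convex potential.

## 5 Examples

### 5.1 Gaussian mixtures

Let $\mu=\pi*\mathcal N(0,s^2I)=e^{-\Phi}dz$, with $\pi$ supported in a ball of radius $b$. Let $m_z$ and $\Sigma_z$ be the mean and covariance of the mixture centre given the observation $z$. Differentiating under the integral gives

$$
\nabla\Phi(z)=s^{-2}(z-m_z),\qquad \nabla^2\Phi(z)=s^{-2}I-s^{-4}\Sigma_z. \tag{5}
$$

Since $\operatorname{Tr}\Sigma_z\le b^2$, we have $A_\Phi\succeq s^{-4}\big((d-1)s^2-b^2\big)I$. Hence **every such mixture with $b\le s\sqrt{d-1}$ has $\Lambda(\mu)=d$**, however many components it has. For large $d$, this radius accommodates exponentially many well-separated modes.

The radius is sharp. For $\pi=\frac12(\delta_{be_1}+\delta_{-be_1})$, we have $\langle A_\Phi(0)e_2,e_2\rangle=s^{-4}((d-1)s^2-b^2)$. So $\Lambda(\mu)>d$ as soon as $b>s\sqrt{d-1}$.

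### 5.2 Small noise

Fix $\pi$ with compact support $K$, and let $\beta=s^{-2}\to\infty$. Conditions (b) and (c) of Theorem 2 follow from (5). Laplace's principle gives $\Phi_\beta/\beta\to\frac12\operatorname{dist}(\cdot,K)^2$ pointwise, and the convergence is locally uniform by the gradient formula in (5). Therefore

$$
\lim_{s\to0}\,2s^2\log\Lambda\big(\pi*\mathcal N(0,s^2I)\big)=H\big(\operatorname{dist}(\cdot,K)^2\big).
$$

If $K$ is a sphere of radius $b$, the limit is $b^2$. If $K$ lies in a hyperplane, the limit is $0$, because moving perpendicularly away from the hyperplane increases the distance to $K$. A noisy circle thus has an exponentially large factor in $\mathbb R^2$ and a subexponential one in $\mathbb R^3$.

### 5.3 ReLU features

Let $\mu$ have a density that is symmetric under $z\mapsto-z$, with covariance proportional to $I$. Suppose that each feature has the form $w\cdot z$ or $(w\cdot z)_+$. Symmetry and isotropy give $\int|z|^2|\nabla f_i|^2d\mu=d\|f_i\|^2$ for each $i$, so the roughness about the origin is $1$. For every width and all weights $w$, Theorem 3 yields

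$$
\Gamma\le2+\frac{2}{\sqrt d-1}.
$$

## 6 Discussion

We have given three sharp converses to the upper bound of [1]. Partial convexity characterizes the predictions with the best guarantee over all features. Void depth gives the exponential rate at which that guarantee deteriorates. Roughness gives a guarantee over all densities.

The results concern a fixed model as $\sigma\to0$, with a dense linear last layer whose output coordinates are perturbed independently and identically. They do not cover the Cholesky head behind the measured factor $1.7$ in [1], although (3) and (4) show why a factor near two is natural for affine maps. Nor do they cover the approximate flow-matching kernel of [1], or the Gaussian process conditioning step in its algorithm. If $T$ is not injective, Step 2 of Appendix A.1 still gives $\liminf V_F/\sigma^2\ge\sum_iQ_\mu(f_i)$, with $f\circ T=\mathbb E_\nu[h\mid T]$.

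The extremal features in Theorem 2 concentrate where the predicted density is small. Whether trained networks develop such features is an empirical question that we have not tested.

## Supplementary Materials

- Appendix A.1 proves the leading-order formula.
- Appendix A.2 establishes the identity used for Theorems 1 and 2.
- Appendices A.3, A.4 and A.5 prove Theorems 1, 2 and 3.

## A Proofs

### A.1 Proof of Proposition 1

Put $v_\Xi=\sum_{i,j}\Xi_{ij}f_ie_j$ and $q=\sum_iQ_\mu(f_i)$. Then $\mu_W=(\mathrm{id}+\sigma v_\Xi)_\#\mu$ and $\mathbb E\|\Pi v_\Xi\|^2=q$.

**Step 1: Upper bound.** We use the superposition principle [6, Theorem 8.2.1]. It states that if a narrowly continuous curve $(\mu_t)_{t\in[0,1]}$ of probability measures solves the continuity equation with a Borel velocity $w_t$, and $\int_0^1\!\int|w_t|^2d\mu_t\,dt<\infty$, then there is a random absolutely continuous path with $Z_t\sim\mu_t$ for all $t$ and $\dot Z_t=w_t(Z_t)$ for almost every $t$.

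Fix $v\in L^2(\mu;\mathbb R^d)$ and let $w=v-\Pi v$. Since $w$ is orthogonal to gradients, the principle applies to the constant curve $\mu_t=\mu$ with velocity $w$.

We have $w(Z_t)\to w(Z_0)$ in mean square as $t\to0$. Indeed, this holds for any bounded continuous function in place of $w$. It extends to $w$ by approximation in $L^2(\mu)$, because every $Z_t$ has law $\mu$. Hence $Z_\sigma=Z_0+\sigma w(Z_0)+o(\sigma)$ in mean square. Coupling $Z_0+\sigma v(Z_0)$ with $Z_\sigma$ gives

$$
W_2\big((\mathrm{id}+\sigma v)_\#\mu,\mu\big)\le\sigma\|\Pi v\|+o(\sigma).
$$

The left side is also at most $\sigma\|v\|$. Taking $\alpha=\mu$ and applying the reverse Fatou lemma in $\Xi$ yields $\limsup V_F/\sigma^2\le q$.

**Step 2: Lower bound.** Choose a deterministic $\alpha_\sigma$ such that $\delta=W_2(\mu_W,\alpha_\sigma)$ satisfies $\mathbb E\delta^2\le V_F+\sigma^3$. Since $V_F\le\sigma^2k$, the triangle inequality gives $W_2(\alpha_\sigma,\mu)=O(\sigma)$, and then $\delta\le C\sigma(1+|\Xi|)$.

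Fix $\phi_{ij}\in C_c^\infty$ and set $\phi_\Xi=\sum\Xi_{ij}\phi_{ij}$. Taylor's formula along an optimal coupling gives

$$
\int\phi_\Xi\,d(\mu_W-\alpha_\sigma)\le\delta\,\|\nabla\phi_\Xi\|_{L^2(\mu_W)}+C|\Xi|\delta^2 .
$$

Moreover, $\|\nabla\phi_\Xi\|_{L^2(\mu_W)}\le\|\nabla\phi_\Xi\|+C\sigma|\Xi|^2$. Because $\mathbb E\phi_\Xi=0$, the expectation of the left side is unchanged when $\alpha_\sigma$ is replaced by $\mu$. It therefore equals $\sigma\sum_{i,j}\int f_i\,\partial_j\phi_{ij}\,d\mu+O(\sigma^2)$. By Cauchy–Schwarz,

$$
\sum_{i,j}\int f_i\,\partial_j\phi_{ij}\,d\mu\le\liminf_{\sigma\to0}\frac{\sqrt{V_F}}{\sigma}\Big(\sum_{i,j}\|\nabla\phi_{ij}\|^2\Big)^{1/2}.
$$

Letting $\nabla\phi_{ij}\to\Pi(f_ie_j)$ gives $\liminf V_F/\sigma^2\ge q$.

**Step 3: Worst-case features.** Since $k=d\sum_i\|f_i\|^2$, we obtain the first formula in (2), and with it the inequality "$\le$" in the second. Conversely, given $g\ne0$, take

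$$
\nu=\mu,\qquad h(z)=(g(z),\varepsilon z),\qquad \hat W^\top=(0,\ \varepsilon^{-1}I). \tag{6}
$$

Then $T=\mathrm{id}$, and $\Gamma\to d\|g\|^2/Q_\mu(g)$ as $\varepsilon\to0$. ∎

### A.2 A divergence-free matrix field

We first record two ways of estimating $Q_\mu$. Optimizing over multiples of a test field $u$ in (1) gives

$$
Q_\mu(g)\ge\Big(\int g\operatorname{div}u\,d\mu\Big)^2\Big/\|Du\|^2. \tag{7}
$$

Suppose that $\mu$ has density $\rho$, and that a matrix field $M$ vanishes where $\rho=0$ and satisfies $\int g\rho\operatorname{div}u\,dz=\int M:Du\,dz$ for all test fields $u$. Completing the square in (1) gives

$$
Q_\mu(g)\le\int|M|^2\rho^{-1}\,dz. \tag{8}
$$

**Lemma 1.** *Let $\mu=e^{-\Phi}dz$ be a finite measure with $\Phi$ smooth. For $\psi\in C_c^\infty$, set*

$$
u_\psi=e^\Phi\nabla\psi,\qquad g_\psi=\operatorname{div}u_\psi,\qquad E_\psi=\int\langle A_\Phi\nabla\psi,\nabla\psi\rangle e^\Phi dz .
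$$

*Then:*

1. *$\|Du_\psi\|^2=\|g_\psi\|^2-E_\psi$.*
2. *$0\le Q_\mu(g_\psi)-\|g_\psi\|^2-E_\psi\le\int\psi^2|A_\Phi|^2e^\Phi dz$.*
3. *The functions $g_\psi$ are dense in $L^2(\mu)$.*

*Proof.* Write $u,g,E,A$ for $u_\psi,g_\psi,E_\psi,A_\Phi$. Subscripts on $\psi$ and $\Phi$ denote derivatives.

**Step 1: The identity.** The matrix field $B=e^{-\Phi}(gI-Du)$ has entries

$$
B_{ij}=(\Delta\psi+\nabla\Phi\cdot\nabla\psi)\delta_{ij}-\psi_{ij}-\psi_i\Phi_j .
$$

In its divergence, the second and third derivatives of $\psi$ cancel:

$$
\sum_j\partial_jB_{ij}=\sum_j\Phi_{ij}\psi_j-\psi_i\Delta\Phi=-(A\nabla\psi)_i .
$$

Also $\operatorname{div}A=\nabla\Delta\Phi-\nabla\Delta\Phi=0$, so $\operatorname{div}(\psi A)=A\nabla\psi$. Thus $B+\psi A$ is divergence-free and compactly supported. For every smooth field $w$, it follows that

$$
\int g\operatorname{div}w\,d\mu=\int(Du-e^\Phi\psi A):Dw\,d\mu. \tag{9}
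$$

**Step 2: Parts 1 and 2.** Integration by parts gives $-\int\psi A:Du\,dz=E$. Taking $w=u$ in (9) then proves part 1. Using $u$ in (1) gives $Q_\mu(g)\ge2\|g\|^2-\|Du\|^2=\|g\|^2+E$. By (8) and (9),

$$
Q_\mu(g)\le\|Du-e^\Phi\psi A\|^2=\|Du\|^2+2E+\int\psi^2|A|^2e^\Phi dz .
$$

Together with part 1, this proves part 2.

**Step 3: Density.** Let $F\in L^2(\mu)$ be orthogonal to every $g_\psi$, and set $G=Fe^{-\Phi}$. Then $\operatorname{div}(e^\Phi\nabla G)=0$ in distributions, so $G$ is smooth by elliptic regularity. Also $\int G^2e^\Phi dz<\infty$. Testing the equation against $\chi^2G$, with $\chi\in C_c^\infty$, gives

$$
\int\chi^2|\nabla G|^2e^\Phi dz\le4\int G^2|\nabla\chi|^2e^\Phi dz .
$$

Take cutoffs $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. This shows that $G$ is constant. Since $\int e^{-\Phi}dz<\infty$, Cauchy–Schwarz forces $\int e^\Phi dz=\infty$. Hence $G=0$. ∎

### A.3 Proof of Theorem 1

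**Step 1: The factor is at least $d$.** Choose a ball on which $0<\sup\rho\le(1+\varepsilon)\inf\rho$, and a nonzero $\psi\in C_c^\infty$ supported in it. Let $g=\Delta\psi/\rho$ on the ball and $g=0$ elsewhere. The field $M=\nabla^2\psi$ is admissible in (8), and $\int|\nabla^2\psi|^2dz=\int(\Delta\psi)^2dz$. Hence $Q_\mu(g)\le(1+\varepsilon)\|g\|^2$. Letting $\varepsilon\to0$ in (2) proves part 1.

**Step 2: Sufficiency.** If $A_\Phi\succeq0$, then $E_\psi\ge0$, and Lemma 1 gives $Q_\mu(g_\psi)\ge\|g_\psi\|^2$. By density and continuity,

$$
Q_\mu(g)\ge\|g\|^2\qquad\text{for all }g\in L^2(\mu). \tag{10}
$$

Thus $\Lambda(\mu)\le d$. Inequality (10) does not require $\mu$ to be normalized.

**Step 3: Necessity.** Suppose that $\langle A_\Phi e,e\rangle<0$ at some point, for a unit vector $e$. Choose a nonzero $\chi\in C_c^\infty$ supported where this inequality holds, and let $\psi_n=n^{-1}\chi(z)\sin(n\,e\cdot z)$. Then $\nabla\psi_n=\chi\cos(n\,e\cdot z)\,e+O(1/n)$ uniformly. By the Riemann–Lebesgue lemma,

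$$
E_{\psi_n}\to\frac12\int\chi^2\langle A_\Phi e,e\rangle e^\Phi dz<0,
\qquad\text{while}\qquad
\int\psi_n^2|A_\Phi|^2e^\Phi dz\to0 .
$$

Part 2 of Lemma 1 gives $Q_\mu(g_{\psi_n})<\|g_{\psi_n}\|^2$ for large $n$. Hence $\Lambda(\mu)>d$.

**Step 4: Log-concave densities.** Up to a null set, $\rho=e^{-\Phi}$ with $\Phi$ convex, lower semicontinuous and valued in $(-\infty,\infty]$. Integrability implies $\Phi(z)\ge a|z|-b$ for some $a>0$ and $b\in\mathbb R$. For $n\ge a$, the functions

$$
\tilde\Phi_n(z)=\inf_y\{\Phi(y)+n|z-y|\}
$$

are convex and $n$-Lipschitz. They satisfy the same lower bound and increase to $\Phi$.

Mollify $\tilde\Phi_n$ at radius $n^{-2}$ and subtract $1/n$. This gives smooth convex functions $\Phi_n$ with $\tilde\Phi_n-2/n\le\Phi_n\le\tilde\Phi_n$. The weights $\rho_n=e^{-\Phi_n}$ are integrable, satisfy $\rho_n\ge\rho$, and converge pointwise to $\rho$.

For $g\in L^2(\mu)$, set $g_n=g\rho/\rho_n\in L^2(\rho_n dz)$. Replacing $(g,\rho)$ by $(g_n,\rho_n)$ in (1) preserves the linear term and increases the penalty. By (10),

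$$
Q_\mu(g)\ge Q_{\rho_ndz}(g_n)\ge\int g^2\frac{\rho^2}{\rho_n}\,dz\longrightarrow\|g\|^2 .
$$

So $\Lambda(\mu)\le d$. Step 1 applies in the interior of the support and gives equality. ∎

### A.4 Proof of Theorem 2

By (a) and (c), $U$ is nondecreasing along outward rays in $\{|z|\ge t_0\}$. In particular, $H=H(U)$ is finite. Fix $\varepsilon>0$. Constants below may depend on $\varepsilon$, but not on $\beta$ or $\psi$.

**Step 1: A Poincaré inequality for the reciprocal density.** We claim that, for large $\beta$ and all $\psi\in C_c^\infty$,

$$
\int\psi^2e^{\Phi_\beta}dz\le P_\beta\int|\nabla\psi|^2e^{\Phi_\beta}dz,\qquad P_\beta=Ce^{\beta(H+3\varepsilon)}. \tag{11}
$$

Along a ray with direction $\omega$, the weight $G(t)=t^{d-1}e^{\Phi_\beta(t\omega)}$ satisfies $G'\ge c\beta G$ for $t\ge t_0$. Integration by parts gives

$$
c\beta\int_{t_0}^\infty\psi^2G\,dt\le2\int_{t_0}^\infty|\psi\,\partial_t\psi|\,G\,dt .
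$$

Applying Cauchy–Schwarz and integrating over $\omega$, we obtain

$$
\int_{|z|>t_0}\psi^2e^{\Phi_\beta}dz\le\frac4{(c\beta)^2}\int|\nabla\psi|^2e^{\Phi_\beta}dz. \tag{12}
$$

Now let $|z|\le t_0$. There is a path from $z$ to infinity on which $U>U(z)-H-\varepsilon$. Cover an initial segment of it by finitely many balls, to obtain a connected open set $O_z$ on which the same inequality holds. We arrange that $O_z$ contains:

- a ball $B_z$ centred at $z$, on which $U<U(z)+\varepsilon$;
- a ball $B_z'$ lying outside the closed ball of radius $t_0$.

Chaining the Poincaré inequalities on the overlapping balls gives

$$
\int_{B_z}\psi^2\le C_z\Big(\int_{O_z}|\nabla\psi|^2+\int_{B_z'}\psi^2\Big).
$$

For large $\beta$, (a) implies $\sup_{B_z}\Phi_\beta-\inf_{O_z}\Phi_\beta\le\beta(H+3\varepsilon)$. Insert the weights, and bound the integral over $B_z'$ by (12). Finitely many balls $B_z$ cover $\{|z|\le t_0\}$. Summing over them and adding (12) proves (11).

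**Step 2: Upper bound.** Apply Lemma 1 with $\Phi=\Phi_\beta$, and let $J=\int|\nabla\psi|^2e^\Phi dz$. By (11),

$$
J=-\int\psi g_\psi\,dz\le\|g_\psi\|\,(P_\beta J)^{1/2},
$$

so $J\le P_\beta\|g_\psi\|^2$. By (b), $E_\psi\ge-(d-1)\kappa\beta^\kappa J$. Part 1 of Lemma 1 and (7) give

$$
Q_{\mu_\beta}(g_\psi)\ge\frac{\|g_\psi\|^4}{\|Du_\psi\|^2}\ge\frac{\|g_\psi\|^2}{1+(d-1)\kappa\beta^\kappa P_\beta}.
$$

The resulting bound extends to all of $L^2(\mu_\beta)$ by density. Therefore $\limsup\beta^{-1}\log\Lambda(\mu_\beta)\le H+3\varepsilon$.

**Step 3: A feature supported in the void.** If $H=0$, the lower bound follows from $\Lambda\ge1$. Otherwise, take $\varepsilon<H$ and choose $z_*,a,b$ with

$$
U^\flat(z_*)<a<b<U(z_*),\qquad U(z_*)-b>H-\varepsilon .
$$

Let $\Omega$ be the component of $\{U>a\}$ containing $z_*$. It is bounded. If it were not, a path in $\Omega$ from $z_*$ to $\{|z|\ge t_0\}$, continued along a ray, would give $U^\flat(z_*)\ge a$.

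Since $U=a$ on $\partial\Omega$, the set $K=\Omega\cap\{U\ge b\}$ is compact. Choose $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $K$. Then $\nabla\eta$ has compact support in $O=\Omega\setminus K$, and $U<b$ on $O$.

Let $O'$ be a component of $O$. The field $\mathbf 1_{O'}\nabla\eta$ is smooth, compactly supported and curl-free on $\mathbb R^d$, so it is a gradient. Its potential is constant outside a ball, because $d\ge2$. Hence $\int_{O'}\nabla\eta\,dz=0$.

On a connected open set, a smooth compactly supported function with integral zero is the divergence of a smooth compactly supported field [16, Chapter I]. Apply this to each coordinate of $\nabla\eta$, on each of the finitely many components meeting its support. We obtain a matrix field $M\in C_c^\infty(O)$, independent of $\beta$, with $\operatorname{div}M=\nabla\eta$.

**Step 4: Lower bound.** Let $g=\eta e^{\Phi_\beta}$. The field $M$ is admissible in (8). For large $\beta$, (a) gives

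$$
Q_{\mu_\beta}(g)\le\int|M|^2e^{\Phi_\beta}dz\le Ce^{\beta(b+\varepsilon)},\qquad
\|g\|^2=\int\eta^2e^{\Phi_\beta}dz\ge C^{-1}e^{\beta(U(z_*)-\varepsilon)}.
$$

Thus $\liminf\beta^{-1}\log\Lambda(\mu_\beta)\ge H-3\varepsilon$. Letting $\varepsilon\to0$ here and in Step 2 completes the proof. ∎

### A.5 Proof of Theorem 3

**Step 1: Upper bound.** Let $r=\sqrt{dR}\in[1,d)$. By translation and scaling in (2), we may take $z_0=0$ and $\sum_i\|f_i\|^2=1$. Define

$$
X=\sum_i\int f_i\,(z\cdot\nabla f_i)\,d\mu,\qquad Y=\sum_i\int|z|^2|\nabla f_i|^2\,d\mu .
$$

Then $Y\le r^2$, and $|X|\le r$ by Cauchy–Schwarz.

The fields $u^i=f_i(z)\,z$ may be used in (1). Indeed, multiplying by $\chi(z/n)$, for a smooth cutoff $\chi$ equal to $1$ on the unit ball, changes $Du^i$ by at most $C(|Du^i|+|f_i|)\mathbf 1_{|z|\ge n}$. This tends to zero in $L^2(\mu)$. The truncated field is Lipschitz, so the Jacobians of its mollifications converge boundedly almost everywhere, and hence in $L^2(\mu)$.

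Since $Du^i=f_iI+z\,\nabla f_i^\top$, we have

$$
\sum_i\int f_i\operatorname{div}u^i\,d\mu=d+X,\qquad \sum_i\|Du^i\|^2=d+2X+Y .
$$

Use a common multiple of the fields $u^i$ in (1), and optimize over that multiple. This gives

$$
\Gamma\le\frac{d\,(d+2X+r^2)}{(d+X)^2}.
$$

The derivative of the right side in $X$ has the sign of $-(X+r^2)$, which is nonpositive because $X\ge-r\ge-r^2$. Setting $X=-r$, we obtain

$$
\Gamma\le\frac{d\,(d-2r+r^2)}{(d-r)^2}=1+\frac{(d-1)r^2}{(d-r)^2}. \tag{13}
$$

This is the value in (4).

**Step 2: An extremal family.** Fix $0<p<d$ and a nonzero $\chi\in C_c^\infty(-1,1)$, and write $t=|z|$. For large $L$, choose a smooth positive probability density $\rho$, with finite second moment, that equals $c_Lt^{2p-d}$ on $\{e^{-L}\le t\le e^L\}$. Let

$$
g=t^{-p}\chi(L^{-1}\log t),\qquad \eta=g\rho .
$$

Changing variables to $\log t$ shows that, as $L\to\infty$,

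$$
\frac{\int|z|^2|\nabla g|^2d\mu}{\|g\|^2}\to p^2,\qquad
t\,\partial_t\eta=(p-d)\eta+\zeta,\quad\text{where }\int\frac{\zeta^2}{\rho}\,dz=O(L^{-2})\|g\|^2 .
$$

For any smooth field $w$, the matrix field $(\operatorname{div}w)I-(Dw)^\top$ is divergence-free. Taking $w=a\eta z$ with $a\in\mathbb R$, we see that

$$
M=\eta I-(\operatorname{div}w)I+(Dw)^\top
$$

is admissible in (8). It is symmetric. Its radial eigenvalue is $(1-a(d-1))\eta$, and its $d-1$ tangential eigenvalues equal $(1-a(p-1))\eta-a\zeta$. Therefore

$$
\limsup_{L\to\infty}\frac{Q_\mu(g)}{\|g\|^2}\le\big(1-a(d-1)\big)^2+(d-1)\big(1-a(p-1)\big)^2 .
$$

With $a=p/(d-2p+p^2)$, the right side equals $(d-p)^2/(d-2p+p^2)$.

**Step 3: Sharpness.** Use this feature in the model (6), and let first $\varepsilon\to0$ and then $L\to\infty$. The roughness about the origin tends to $p^2/d$, and

$$
\liminf\Gamma\ge\frac{d\,(d-2p+p^2)}{(d-p)^2}.
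$$

If $p<\sqrt{dR}$, these models eventually have roughness at most $R$. For $R<d$, letting $p\uparrow\sqrt{dR}$ matches (13). For $R\ge d$, letting $p\uparrow d$ shows that the supremum is infinite. ∎
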